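\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,times,xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\SMP}{\textsc{Sym-Sub-MP}\xspace}
\newcommand{\HMP}{\textsc{Hypergraph-MP}\xspace}
\newcommand{\MC}{\textsc{Graph-MC}\xspace}
\newcommand{\Rel}{\textsc{SubMP-Rel}\xspace}
\newcommand{\BLP}{\textsc{Basic-LP}\xspace}
\newcommand{\TR}{\textsc{Table-Rounding}\xspace}

\begin{document}
\title{Rounding to the Integrality Gap for\\ Symmetric Submodular Multiway Partition, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
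\maketitle

\begin{abstract}
In Symmetric Submodular Multiway Partition, the input is a symmetric submodular function $f$ and $k$ terminals. We seek a partition $A_1,\dots,A_k$ that separates the terminals and minimizes $\sum_i f(A_i)$. The integrality gap of the Lov\'asz-extension relaxation is unknown, even for graphs. We show that a single algorithm nevertheless attains it up to any $\eps>0$.

Let $\cC$ be a class of symmetric submodular functions with $f(\emptyset)=0$ that is closed under non-negative combinations and under maps of the ground set. Let $\gamma(\cC)$ be its integrality gap, taken over all numbers of terminals. For each fixed $\eps>0$, our randomized algorithm runs in polynomial time, with $k$ part of the input. Its expected cost is at most $\gamma(\cC)+\eps$ times the fractional cost, and it does not need to know $\cC$. For hypergraphs with hyperedges of bounded size it also attains the gap of the stronger Basic LP up to $\eps$.

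By known hardness results, the resulting ratios for multiway cut in graphs, and for hypergraph multiway partition with bounded hyperedge size, are optimal up to $\eps$ under the Unique Games Conjecture. We do not determine the numerical values of the gaps.
\end{abstract}

\section{Introduction}

This paper concerns the following special case of the submodular cost allocation problem of Chekuri and Ene \cite{CE11a}.

\smallskip\noindent
\textbf{Symmetric Submodular Multiway Partition} (\SMP). We are given a set $V$ of $n$ elements, terminals $S=\{s_1,\dots,s_k\}\subseteq V$, and a value oracle for a submodular function $f:2^V\to\mathbb{Q}_+$ with $f(A)=f(V\setminus A)$ and $f(\emptyset)=0$. A partition $A_1,\dots,A_k$ of $V$ is feasible if $s_i\in A_i$ for all $i$. We want a feasible partition that minimizes $\sum_i f(A_i)$.

\smallskip\noindent
\textbf{The convex relaxation:} The Lov\'asz extension of a set function $F$ is
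\[
\hat F(u)=\int_0^1F(\{v:u(v)\ge\theta\})\,d\theta,\qquad u\in[0,1]^V.
\]
It is convex when $F$ is submodular \cite{Lov83}. Write $\bx_i=x(\cdot,i)$. The following program can be solved in polynomial time \cite{CE11a}.
\begin{center}
\fbox{\begin{minipage}{0.8\linewidth}
\textbf{\Rel}
\[
\min\ \sum_{i=1}^k\hat f(\bx_i)\quad\text{s.t.}\quad
\sum_{i=1}^k x(v,i)=1\ \ \forall v,\qquad x(s_i,i)=1\ \ \forall i,\qquad x\ge0 .
\]
\end{minipage}}
\end{center}

Chekuri and Ene used this relaxation to put several rounding procedures on a common footing, and they pointed to a single unifying algorithm as the natural goal. Progress since then has come from procedures designed for particular classes of functions. For unbounded $k$, none of them is known to extract all that \Rel can give. We ask whether the integrality gap, whatever its value, can be attained in polynomial time.

\subsection{Problems related to \SMP}

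\textbf{General symmetric submodular functions:} The integrality gap is at most $2$ \cite{CE11a}, and the best published approximation ratio is $1.5-1/k$ \cite{CE11b}. A ratio below about $1.268$ requires exponentially many value queries \cite{EVW13}.

\smallskip\noindent
\textbf{Multiway Cut in Graphs} (\MC): Here $f$ is a graph cut function, and \Rel is the relaxation of C\u{a}linescu, Karloff and Rabani \cite{CKR00}. Increasingly elaborate rounding schemes give the ratios $1.5$ \cite{CKR00}, $1.3438$ \cite{KKSTY04}, $1.3239$ \cite{BNS13}, $1.2965$ \cite{SV14} and $1.2787$ \cite{BHPZ26}. The gap is at least $1.2325$ \cite{CM26}. Manokaran et al.\ \cite{MNRS08} proved that, under the Unique Games Conjecture (UGC), achieving any constant ratio below the gap is NP-hard. Karger et al.\ \cite{KKSTY04} showed by duality that rounding schemes matching the gap exist, and they found one for $k=3$. The duality argument does not supply an efficient algorithm.

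\smallskip\noindent
\textbf{Hypergraph Multiway Partition} (\HMP): Here $f$ is a hypergraph cut function \cite{Law73}. A hyperedge that meets $p\ge2$ parts costs $p$ times its weight. There is a $(1.5-1/k)$-approximation \cite{CE11a}. Ene and Nguyen \cite{EN14} obtained $4/3$ for $3$-uniform hypergraphs, and showed that two of the schemes used for graphs perform badly on large hyperedges.

When hyperedges have size at most a constant $\Delta$, one can solve a stronger relaxation called \BLP (see Section~\ref{sec:hyper}). Let $\gamma_\Delta$ be its integrality gap over all $k$. Ene, Vondr\'ak and Wu \cite{EVW13} proved that, under the UGC, it is NP-hard to beat the gap of \BLP for any Min-CSP that includes the Not-Equal predicate. This covers \HMP for each fixed $k$ and $\Delta\ge2$. The conference version of their paper also stated a rounding algorithm that attains the gap of any Min-CSP. That claim was withdrawn in the full version.

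\smallskip\noindent
\textbf{Closed classes:} For a map $\psi:V\to V'$ between finite sets, the \emph{image} of $f$ is the function $A\mapsto f(\psi^{-1}(A))$ on $V'$. A class $\cC$ of functions as in the definition of \SMP is \emph{closed} if it contains a non-zero function and is closed under images and non-negative rational combinations. Examples are graph cut functions, hypergraph cut functions with or without a bound on hyperedge size, and all symmetric submodular functions.

Every closed class contains all graph cut functions. Indeed, if $f(A)>0$, then mapping $A$ to one point and $V\setminus A$ to another produces a single edge. Let $\gamma(\cC)\le2$ be the supremum of the integrality gap of \Rel over all instances with $f\in\cC$ and any number of terminals.

\subsection{Overview of Results and Techniques}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a randomized algorithm that takes an instance of \SMP and a rational feasible solution $x$ to \Rel, and returns a feasible partition. Its running time is $c(\eps)$ times a polynomial in $n$ and the encoding length of the numbers. For every closed class $\cC$ that contains $f$, the expected cost of the partition is at most
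\[
(\gamma(\cC)+\eps)\sum_{i=1}^k\hat f(\bx_i).
\]
\end{theorem}

Thus any upper bound on $\gamma(\cC)$, even a non-constructive one, is a guarantee for this one algorithm up to $\eps$.

\begin{theorem}\label{thm:hyper}
For every fixed $\Delta\ge2$ and $\eps>0$, there is a randomized polynomial-time $(\gamma_\Delta+\eps)$-approximation for \HMP with hyperedges of size at most $\Delta$ and any number of terminals.
\end{theorem}

Combining these theorems with the hardness results of \cite{MNRS08,EVW13} stated above gives the following.

\begin{corollary}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $k$ be part of the input. For \MC, the infimum of the ratios achievable in randomized polynomial time equals the integrality gap of the relaxation of \cite{CKR00}. For \HMP with hyperedges of size at most a fixed $\Delta$, it equals $\gamma_\Delta$.
\end{corollary}

To our knowledge, the algorithmic half of the corollary is new even for graphs. The results have three limitations.
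\begin{itemize}
\item They give no new numerical bound on any gap. They refer to the supremum over $k$, and not to the possibly smaller gap for a particular $k$.
\item For general symmetric submodular functions, and for hyperedges of unbounded size, we prove optimality only relative to \Rel. We give no matching hardness result.
\item The constant $c(\eps)$ is triply exponential in a polynomial in $1/\eps$.
\end{itemize}

\noindent
\textbf{Rounding the convex relaxation:} One would like to contract the instance to constant size and solve it by exhaustive search. There are two obstacles.

The first is that the optimum can be tiny compared with the total weight, so we cannot afford additive errors. Snapping $x$ to a randomly shifted grid can increase the cost of short edges by a constant factor, however fine the grid. We therefore use the grid only to specify a set that each part must \emph{contain}. Submodular minimization chooses the actual boundary, and uncrossing removes the overlaps. In the analysis we smooth an optimal rounding rule at many scales. At one of these scales, almost all level sets of the smoothed rule cost about the same. We can then take a level low enough that the sets cover $V$ with room to spare.

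The second obstacle is that $k$ is unbounded. We hash the terminals into a constant number of groups and let each group share its randomness. This changes the labeling in a way to which a general submodular function could be very sensitive. We remove the sensitivity by paying in advance for the neighborhoods of a few random terminals. After that, the marginal costs of \emph{all} grid cells add up to a constant times the fractional cost. A hybrid argument then shows that sharing is nearly free.

\smallskip\noindent
\textbf{Other Related Work:} Rounding by exhaustive search over a grid was used by Raghavendra and Steurer \cite{RS09} for Max-CSPs and by Kumar et al.\ \cite{KMTV11} for strict monotone CSPs. The former setting tolerates additive errors, and the latter allows all values to be rounded in one direction. Our extra label, and the restriction of a partition of a large simplex to a random face, follow the non-opposite cuts of Angelidakis, Makarychev and Manurangsi \cite{AMM17}. Smoothing a set and then taking a level set is standard for sets of finite perimeter \cite{AFP00}. We choose the scale by the pigeonhole argument familiar from regularity lemmas. Abbasi et al.\ \cite{AAB24} reduce a residual submodular cost by random sampling in their work on facility location.

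\section{The Rounding Algorithm}\label{sec:alg}

We write $F(X\mid Z)=F(X\cup Z)-F(Z)$. Since $f$ is symmetric, submodular and non-negative, both $f(A\cup B)$ and $f(A\setminus B)$ are at most $f(A)+f(B)$. Also, $\hat f$ extends to a seminorm on $\mathbb{R}^V$ that vanishes on constant vectors. We use the following uncrossing lemma.

\begin{lemma}[{\cite[Lemma 3.1]{CE11a}}]\label{lem:uncross}
Given $A_1,\dots,A_k\subseteq V$, one can find in polynomial time disjoint sets $A_i'\subseteq A_i$ with the same union and with $\sum_if(A_i')\le\sum_if(A_i)$.
\end{lemma}

Fix $x$, and let $L$ be any positive rational with $L\ge\sum_i\hat f(\bx_i)$. Only the analysis uses $L$. The algorithm has one parameter, an integer $M\ge20$. It determines the constants
\begin{gather*}
\delta=1/M,\qquad \Lambda=12\cdot3^M M^{3M+4},\qquad J=M^3,\\
t_0=\delta,\qquad t_{j+1}=\delta^6t_j^M/\Lambda\quad(0\le j<J),\\
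\eta=\delta^2t_J/2,\qquad m=4M^{3M+3}\eta^{-M},\qquad K=m^2 .
\end{gather*}
Each of the integers $1/t_0,1/t_1,\dots,1/t_J,1/\eta$ divides the next.

\subsection{From partitions to labelings}

For $i\in[k]$ let $C_i=\{v:x(v,i)>1-\delta\}$, and let $U_0=V\setminus\bigcup_iC_i$. The \emph{support} of $v$ is $T(v)=\{i:x(v,i)>\delta\}$. It has fewer than $M$ elements. For $i\in[k]$ let $U_i=\{v\in U_0:i\in T(v)\}$, and for non-empty $T\subseteq[k]$ let $U_T=\bigcap_{i\in T}U_i$. For $X\subseteq U_0$ define
\begin{align*}
F_i(X)&=\min\{f(A):A\supseteq X\cup C_i,\ A\cap S=\{s_i\}\}\qquad(i\in[k]),\\
F_0(X)&=\min\{f(A):A\supseteq X,\ A\cap S=\emptyset\}.
\end{align*}
These functions are monotone and can be evaluated by submodular minimization. They are submodular, because the union and intersection of sets feasible for $X$ and $X'$ are feasible for $X\cup X'$ and $X\cap X'$.

A \emph{labeling} $\ell$ gives each $v\in U_0$ a label in $T(v)\cup\{0\}$. Its cost is $\cost(\ell)=\sum_{i=0}^kF_i(\ell^{-1}(i))$.

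\begin{lemma}\label{lem:label}
A labeling $\ell$ can be converted in polynomial time into a feasible partition of cost at most $\cost(\ell)$. Moreover,
\[
\sum_{i=0}^kF_i(U_i)\le2ML\qquad\text{and}\qquad\sum_{i=1}^kF_0(U_i)\le ML .
\]
In particular, every labeling costs at most $2ML$.
\end{lemma}
\begin{proof}
Let $A_i$ attain the minimum in $F_i(\ell^{-1}(i))$. The sets $A_0\cup A_1,A_2,\dots,A_k$ cover $V$, and $s_i$ lies only in the $i$-th of them. Lemma~\ref{lem:uncross} turns them into the desired partition.

Let $A(i,\theta)=\{v:x(v,i)\ge\theta\}$ and let $\theta\in(0,\delta)$. Then $A(i,\theta)$ is feasible for $F_i(U_i)$, the set $A(i,\theta)\setminus A(i,1-\theta)$ is feasible for $F_0(U_i)$, and $V\setminus\bigcup_iA(i,1-\theta)$ is feasible for $F_0(U_0)$. Averaging over $\theta$ shows that $F_i(U_i)$ and $F_0(U_i)$ are at most $M\hat f(\bx_i)$ for $i\in[k]$, and that $F_0(U_0)\le ML$.
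\end{proof}

Select each $i\in[k]$ independently with probability $\delta^2$, and let $Z$ be the union of the sets $U_i$ for the selected $i$. The second bound below does not depend on the number of terms in the sum.

\begin{lemma}\label{lem:sample}
We have $\Ex[F_0(Z)]\le\delta L$ and
\[
\Ex\sum_{T:\,1\le|T|<M}F_0(U_T\mid Z)\le M^{3M}L .
\]
\end{lemma}
\begin{proof}
The first bound follows from subadditivity and Lemma~\ref{lem:label}.

For the second, give each $i\in[k]$ an independent exponential arrival time of rate $1$. Let $Z_t$ be the union of the sets $U_i$ that have arrived by time $t$. Then $Z$ is distributed as $Z_t$ for some $t\ge\delta^2$. The function $a_r(t)=\Ex\sum_{|T|=r}F_0(U_T\mid Z_t)$ is non-negative and non-increasing. By submodularity,
\begin{align*}
-a_r'(t)&=\Ex\sum_{|T|=r}\sum_{i=1}^k\big(F_0(U_T\mid Z_t)-F_0(U_T\mid Z_t\cup U_i)\big)\\
&\ge\Ex\sum_{|T|=r}\sum_{i=1}^kF_0(U_T\cap U_i\mid Z_t)\ \ge\ a_{r+1}(t).
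\end{align*}
Hence $a_{r+1}(t+\delta^3)\le M^3a_r(t)$. Since $a_1(0)\le ML$, we get $a_r(\delta^2)\le M^{3r-2}L$ for $r<M$. Summing over $r$ completes the proof.
\end{proof}

\subsection{Cells and tables}

Let $\tilde x(v,i)$ be $x(v,i)$ rounded down to a multiple of $\eta$. Let $Y$ be the set of elements with empty support; they always receive label $0$. Partition $U_0\setminus Y$ into \emph{cells}. Two elements share a cell if they have the same support and the same values of $\tilde x$ on it. We write $T(c)$ and $\tilde x(c,i)$ for a cell $c$, and we identify a set of cells with its union.

Given $Z$, the \emph{price} of a cell is $p(c)=F_0(c\mid Z)$. The price of a set of cells is the sum of their prices, and $P$ denotes the price of all cells. At most $\eta^{-M}$ cells have a given support, so Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:price}
\Ex[P]\le\eta^{-M}M^{3M}L .
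\end{equation}
For a set $X$ of cells define
\[
G_0(X)=F_0(X\cup Y\cup Z),\qquad
G_i(X)=\min_{X'\subseteq X}\big(F_i(X')+p(X\setminus X')\big)\quad(i\in[k]).
\]
For $i\in[k]$, the function $G_i$ is the convolution of a monotone submodular function with a non-negative modular one. Hence all of $G_0,\dots,G_k$ are monotone and submodular, and they can be evaluated in polynomial time. In each of them, every marginal value of a cell $c$ is at most $p(c)$.

Let $\pi:[k]\to[K]$ assign the terminals to \emph{groups}. If $\pi$ is injective on $T(c)$, the \emph{type} of $c$ is the set $\{(\pi(i),\tilde x(c,i)):i\in T(c)\}$. A \emph{table} maps each possible type either to $0$ or to one of the groups that occur in it. The number of tables depends only on $M$.

A table gives cell $c$ the label $i\in T(c)$ if $c$ has a type and the table maps this type to $\pi(i)$. It gives all other cells the label $0$.

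\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\underline{\textbf{\TR}}\\[2pt]
sample $Z$ and compute the prices of the cells\\
pick $\pi:[k]\to[K]$ uniformly at random\\
for each table\\
\hspace*{2em}let $X_i$ be the set of cells to which it gives label $i$ \ $(0\le i\le k)$\\
keep the table that minimizes $\sum_{i=0}^kG_i(X_i)$\\
for $i=1$ to $k$\\
\hspace*{2em}let $X_i'$ attain the minimum in $G_i(X_i)$\\
\hspace*{2em}change the label of the cells in $X_i\setminus X_i'$ to $0$\\
return the partition obtained from this labeling by Lemma~\ref{lem:label}
\end{minipage}}
\end{center}

Moving a cell to label $0$ raises $G_0$ by at most the price of the cell. So the partition costs at most $\sum_iG_i(X_i)$. The running time is as stated in Theorem~\ref{thm:main}.

\section{Analysis}\label{sec:analysis}

We compare the algorithm with an optimal solution of a large auxiliary instance, which the algorithm never constructs.

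Let $N=2n^2M^2$. Let $D$ be a common multiple of $1/\eta$ and of the denominators of $x$. Let $\Gamma$ be the set of multiples of $1/D$ in $[-1,1]$, and let $W=1-4\delta$. The elements of $[N]$ are called \emph{names}. For $R\subseteq[N]$ with $|R|<M$ and $z\in\Gamma^R$, define a probability vector $y=y(R,z)$ on $\{0\}\cup[N]$ by
\[
w_a=\min\{1,\max\{0,z_a/W\}\},\qquad
y_a=\frac{w_a}{\max\{1,\sum_{b\in R}w_b\}}\quad(a\in R),\qquad
y_0=1-\sum_{a\in R}y_a .
\]
The other coordinates are $0$. Let $\Omega$ be the finite set of all these vectors. It contains the unit vectors $e_0,\dots,e_N$. Two points of $\Gamma^R$ are \emph{adjacent} if they differ in one coordinate only, and there by $1/D$. The vectors of adjacent points are at $\ell_1$-distance at most $6/D$.

Give each $i\in[k]$ an independent \emph{seed} $\xi_i=(\rho_i,\tau_i)$. Here $\rho_i$ is a uniform name, and $\tau_i$ is an independent uniform multiple of $1/D$ in $[2\delta,3\delta)$. If the names $\rho_i$ for $i\in T(v)$ are distinct, let $R(v)$ be the set of these names. In this case define $z(v)\in\Gamma^{R(v)}$ and $\psi(v)\in\Omega$ by
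\[
z(v)_{\rho_i}=x(v,i)-\tau_i,\qquad \psi(v)=y(R(v),z(v)).
\]
Note that $\psi(v)=e_{\rho_i}$ for all $v\in C_i$.

The \emph{master instance} has ground set $\Omega$ and terminals $e_0,\dots,e_N$. Its function is the sum of two parts.
\begin{enumerate}
\item The expectation of the image of $f$ under $\psi$, conditioned on $\rho_1,\dots,\rho_k$ being distinct.
\item The cut function of an \emph{auxiliary graph}. For each $R$ of size $r$ with $1\le r<M$, and each adjacent pair $z,z'\in\Gamma^R$, there is an edge between $y(R,z)$ and $y(R,z')$. Its weight is $\kappa L/\big(D^{r-1}\binom Nr\big)$, where $\kappa=1/(6M^33^M)$.
\end{enumerate}
This function lies in every closed class that contains $f$. The main work is to prove the following theorem.

\begin{theorem}\label{thm:transfer}
If the master instance has a feasible partition of cost $Q\le3L$, then the expected cost of \TR is at most $Q+18\delta L$.
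\end{theorem}

The points of $\Omega$ are themselves a feasible fractional solution of the master instance. We call it the \emph{identity solution}.

\begin{lemma}\label{lem:master}
The identity solution costs at most $L/W\le(1+5\delta)L$ on the first part, and at most $\delta L$ on the auxiliary graph.
\end{lemma}
\begin{proof}
Fix seeds with distinct names. Let $q_i(t)=\min\{1,\max\{0,(t-\tau_i)/W\}\}$ and $\mathbf{q}_i(v)=q_i(x(v,i))$. This is $0$ when $i\notin T(v)$. We have $\sum_i\mathbf{q}_i(v)\le1$. This is clear if at most one term is positive, and otherwise it follows from $\tau_i\ge2\delta$. So coordinate $\rho_i$ of $\psi$ is $\mathbf{q}_i$, and coordinate $0$ is $\mathbf{q}_0=1-\sum_{i\ge1}\mathbf{q}_i$. The identity solution therefore costs $\sum_{i=0}^k\hat f(\mathbf{q}_i)$ on the image of $f$.

Put $\mathbf{r}_i=\bx_i-W\mathbf{q}_i$. Both $\mathbf{q}_i$ and $\mathbf{r}_i$ are non-decreasing functions of $\bx_i$, so $\hat f(\bx_i)=W\hat f(\mathbf{q}_i)+\hat f(\mathbf{r}_i)$. Also $\sum_i\mathbf{r}_i=4\delta+W\mathbf{q}_0$, so $W\hat f(\mathbf{q}_0)\le\sum_i\hat f(\mathbf{r}_i)$. Together these give $W\sum_{i=0}^k\hat f(\mathbf{q}_i)\le L$.

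A grid $\Gamma^R$ with $|R|=r$ has at most $r(3D)^r$ adjacent pairs. The auxiliary graph therefore costs at most $\sum_{r<M}6r3^r\kappa L\le\delta L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sum_i\hat f(\bx_i)=0$, then every labeling costs $0$ by Lemma~\ref{lem:label}, since $L$ may be arbitrarily small. Otherwise take $L=\sum_i\hat f(\bx_i)$. By Lemma~\ref{lem:master}, the master instance has a partition of cost $Q\le\gamma(\cC)(1+6\delta)L\le3L$. By Theorem~\ref{thm:transfer}, the expected cost of the algorithm is at most $(\gamma(\cC)+30\delta)L$. Take $M\ge30/\eps$.
\end{proof}

We prove Theorem~\ref{thm:transfer} in three steps. We turn the partition into a rounding rule. We then make the rule constant on cells, and finally we let terminals share their seeds.

\subsection{A rule with bounded perimeter}

A \emph{rule} is a family of maps $\lambda_R:\Gamma^R\to R\cup\{0\}$, one for each $R$ with $|R|<M$. Together with the seeds it defines a labeling. Element $v$ gets label $i\in T(v)$ if the names on $T(v)$ are distinct and $\lambda_{R(v)}(z(v))=\rho_i$. In all other cases $v$ gets label $0$. The \emph{perimeter} of $\lambda_R$ is the number of adjacent pairs on which it takes two different values, divided by $D^{|R|-1}$.

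\begin{lemma}\label{lem:rule}
Under the hypothesis of Theorem~\ref{thm:transfer}, there is a rule with all perimeters at most $\Lambda$ whose labeling has expected cost at most $Q+4\delta L$.
\end{lemma}
\begin{proof}
Write the partition as a map $\lambda:\Omega\to\{0\}\cup[N]$ with $\lambda(e_a)=a$. Let $\lambda_R(z)=\lambda(y(R,z))$ if this value lies in $R$, and let $\lambda_R(z)=0$ otherwise. Let $\ell$ be the resulting labeling.

Call the seeds \emph{exceptional} if two names coincide, or if $\lambda(\psi(v))=\rho_i$ for some $v$ and some $i\notin T(v)$. The point $\psi(v)$ depends only on the seeds in $T(v)$. So the seeds are exceptional with probability at most $(k^2+nk)/N\le\delta^2$. By Lemma~\ref{lem:label}, this event contributes at most $2\delta L$ to the expected cost.

For other seeds let $V_a=\{v\in V:\lambda(\psi(v))=a\}$. The set $V_{\rho_i}$ is feasible for $F_i(\ell^{-1}(i))$. The union of the $V_a$ with $a\notin\{\rho_1,\dots,\rho_k\}$ is feasible for $F_0(\ell^{-1}(0))$. Hence $\cost(\ell)\le\sum_af(V_a)$. Conditioned on distinct names, the right side has expectation at most $Q$. Thus $\Ex[\cost(\ell)]\le Q+2\delta L$.

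The partition costs at most $3L$ on the auxiliary graph, and it pays twice for each cut edge. So for each $r$, the average perimeter over the sets $R$ of size $r$ is at most $2/\kappa$. Call $R$ \emph{bad} if its perimeter exceeds $\Lambda=2M^{3M+1}/\kappa$. At most a $\delta M^{-3M}$ fraction of the sets of each size are bad.

Replace $\lambda_R$ by the constant $0$ for every bad $R$. This only moves elements to label $0$. Each moved element lies in a set $U_T$ such that the names on $T$ are distinct and form a bad set. Draw $Z$ independently of the seeds. The cost rises by at most $F_0(Z)$ plus the sum of $F_0(U_T\mid Z)$ over these $T$. By Lemma~\ref{lem:sample}, the expected rise is at most $2\delta L$.
\end{proof}

\subsection{Making the rule constant on cells}

A \emph{coarse rule} labels each $v$ as follows. If the names on $T(v)$ are not distinct, the label is $0$. Otherwise the rule sees only the set of pairs $\{(\xi_i,\tilde x(v,i)):i\in T(v)\}$. It returns either $0$ or one of the names $\rho_i$, and $v$ gets label $0$ or $i$ accordingly. The labeling is therefore constant on each cell.

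\begin{lemma}\label{lem:smooth}
Suppose that a rule has all perimeters at most $\Lambda$, and let $\ell$ be its labeling. Then some coarse rule has expected cost at most $\Ex[\cost(\ell)]+12\delta L$.
\end{lemma}
\begin{proof}
Let $\alpha=\delta/2$, $\beta=\delta^3$ and $B=2ML$. For $0\le j\le J$, let $\cH_j$ consist of the names and of the shifts $\tau_i$ rounded down to multiples of $t_j$. Define
\[
u_{i,j}(v)=\Pr[\ell(v)=i\mid\cH_j],\qquad
\sigma_j=\Ex\sum_{i=0}^k\hat F_i(u_{i,j}).
\]
The vector $u_{i,j}$ vanishes outside $U_i$. By convexity, $0\le\sigma_j\le\Ex[\cost(\ell)]\le B$. Since $J=1/\beta$, we can fix $j<J$ with
\begin{equation}\label{eq:scale}
\sigma_{j+1}\le\sigma_j+\beta B .
\end{equation}

\smallskip\noindent
\emph{Step 1: the probabilities $u_{i,j+1}(v)$ are mostly close to $0$ or $1$.} We claim that for all $i$ and $v$, and for every value of $\cH_j$,
\begin{equation}\label{eq:pure}
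\Ex\big[u_{i,j+1}(v)\,(1-u_{i,j+1}(v))\mid\cH_j\big]\le\beta^2 .
\end{equation}
We may assume that $r=|T(v)|\ge1$ and that the names on $T(v)$ are distinct, since otherwise the label is $0$. Given $\cH_j$, the point $z(v)$ is uniform in a box of $\Gamma^{R(v)}$ with $t_jD$ points on each side. Then $\cH_{j+1}$ selects uniformly one of $(t_j/t_{j+1})^r$ disjoint sub-boxes with $h=t_{j+1}D$ points on each side.

The product in \eqref{eq:pure} is at most the probability that two independent uniform points of the sub-box get different values from $\lambda_{R(v)}$. Move from the first point to the second by changing one coordinate at a time. Each move stays on a line that is uniform among the $h^{r-1}$ lines of the sub-box in that direction. The value can change only if this line contains an adjacent pair with different values. So the probability is at most the number of such pairs in the sub-box, divided by $h^{r-1}$. Its average over the sub-boxes is at most
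\[
\frac{\Lambda D^{r-1}}{h^{r-1}(t_j/t_{j+1})^r}=\frac{\Lambda t_{j+1}}{t_j^{\,r}}\le\delta^6=\beta^2 .
\]

\smallskip\noindent
\emph{Step 2: a high level set is not cheap.} Let $E_i(\theta)=\{v:u_{i,j+1}(v)\ge\theta\}$ and $g(\theta)=\Ex\sum_iF_i(E_i(\theta))$. The function $g$ is non-negative and non-increasing, and $\int_0^1g=\sigma_{j+1}$. Every $u\in[0,1]$ satisfies
\[
\mathbf{1}[u\ge1-\beta]\ge u-u(1-u)/\beta .
\]
By \eqref{eq:pure}, it follows that $\Pr[v\in E_i(1-\beta)\mid\cH_j]\ge u_{i,j}(v)-\beta$ for all $v$. Convexity and monotonicity of $\hat F_i$ now give
\[
\Ex[F_i(E_i(1-\beta))\mid\cH_j]\ge\hat F_i\big(\max\{u_{i,j}-\beta,0\}\big)\ge\hat F_i(u_{i,j})-\beta F_i(U_i).
\]
Summing over $i$ and using Lemma~\ref{lem:label}, we get $g(1-\beta)\ge\sigma_j-\beta B$.

\smallskip\noindent
\emph{Step 3: a low level set is not expensive.} Since $g$ is non-increasing,
\[
\sigma_{j+1}\ge\alpha g(\alpha)+(1-\alpha-\beta)g(1-\beta)\ge\alpha g(\alpha)+(1-\alpha)\sigma_j-2\beta B .
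\]
With \eqref{eq:scale} this gives
\[
g(\alpha)\le\sigma_j+3\beta B/\alpha\le\Ex[\cost(\ell)]+12\delta L .
\]

\smallskip\noindent
\emph{Step 4: the coarse rule.} Suppose that the names on $T(v)$ are distinct. Then $u_{i,j+1}(v)$ is the fraction of the points in a box of side $t_{j+1}$ that lead to label $i$. Compute the same fractions with $\tilde x$ in place of $x$. The box stays inside $\Gamma^{R(v)}$, and it moves by less than $\eta$ in each of fewer than $M$ coordinates. So each fraction changes by at most $M\eta/t_{j+1}\le\delta/2$.

Give $v$ the label whose new fraction is largest. Break ties by the natural order on $\{0\}\cup R(v)$. This is a coarse rule. There are at most $M$ candidates, so the largest new fraction is at least $\delta$. The chosen label $i$ therefore has $u_{i,j+1}(v)\ge\alpha$. If the names are not distinct, then $u_{0,j+1}(v)=1$ and the same conclusion holds.

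Hence the elements labeled $i$ form a subset of $E_i(\alpha)$. By monotonicity the expected cost is at most $g(\alpha)$.
\end{proof}

\subsection{Sharing seeds}

Fix $Z$ and a coarse rule. Consider sets $X$ of pairs $(c,i)$, where $c$ is a cell and $i\in T(c)\cup\{0\}$. Define
\[
G(X)=\sum_{i=0}^kG_i(\{c:(c,i)\in X\}).
\]
The function $G$ is monotone and submodular, and every marginal value of $(c,i)$ is at most $p(c)$. For each cell $c$ the coarse rule produces one pair, which depends only on the seeds of the terminals in $T(c)$. Let $X(\xi)$ be the set of these pairs when the seeds are $\xi$.

Let $\pi:[k]\to[K]$ be uniform, and let $\zeta_1,\dots,\zeta_K$ be independent seeds, one for each group. We write $\zeta\circ\pi$ for the assignment that gives terminal $i$ the seed $\zeta_{\pi(i)}$.

\begin{lemma}\label{lem:share}
$\Ex[G(X(\zeta\circ\pi))]\le\Ex[G(X(\xi))]+4M^2P/m$.
\end{lemma}
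\begin{proof}
For $0\le a\le b\le K$ we define a hybrid. Terminal $i$ uses the seed $\zeta_{\pi(i)}$ if $\pi(i)\le a$, and its own seed $\xi_i$ otherwise. Let $X_{a,b}$ consist of the pairs produced for the cells $c$ with $\pi(T(c))\subseteq[b]$, and let $\Phi(a,b)=\Ex[G(X_{a,b})]$. We have to compare $\Phi(K,K)$ with $\Phi(0,K)$.

The support of a cell meets a given group with probability at most $M/K$. Hence, for $a<b$, the increment $d(a,b)=\Phi(a,b)-\Phi(a,b-1)$ satisfies
\begin{equation}\label{eq:inc}
0\le d(a,b)\le MP/K .
\end{equation}

Fix $a<b<K$. For each terminal $i$ we define three sets of pairs. In them $i$ uses $\xi_i$, and the other terminals use their seeds in the hybrid.
\begin{itemize}
\item $X_{-i}$ comes from the cells with $i\notin T(c)$ and $\pi(T(c))\subseteq[b]$.
\item $I_i$ comes from the cells with $i\in T(c)$ and $\pi(T(c)\setminus\{i\})\subseteq[b]$.
\item $I_i'\subseteq I_i$ comes from the cells with $i\in T(c)$ and $\pi(T(c)\setminus\{i\})\subseteq[b-1]$.
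\end{itemize}
None of these sets depends on $\pi(i)$. Let $H=\frac1K\sum_i\Ex[G(I_i\mid X_{-i})]$.

We first show that
\begin{equation}\label{eq:upper}
\Phi(a+1,b+1)\le\Phi(a,b)+H+M^2P/K^2 .
\end{equation}
By symmetry among the groups, we may compute the left side with $1,\dots,a$ and $b+1$ as the groups that share seeds. Start from $X_{a,b}$ and add the cells whose support meets group $b+1$. The cells with two or more terminals in this group have expected price at most $M^2P/K^2$. The remaining cells give the sets $I_i$ with $\pi(i)=b+1$, computed with $\zeta_{b+1}$ in place of $\xi_i$. For such $i$ we have $X_{a,b}=X_{-i}$. By submodularity, the joint marginal value of these sets is at most the sum of their separate marginal values. In each separate term, replacing $\zeta_{b+1}$ by $\xi_i$ does not change the expectation. This proves \eqref{eq:upper}.

Next we show that
\begin{equation}\label{eq:lower}
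H\le d(a,b)+M^2P/K^2 .
\end{equation}
Start from $X_{a,b-1}$ and add the sets $I_i'$ with $\pi(i)=b$ one at a time. The result is contained in $X_{a,b}$. Just before $I_i'$ is added, the current set is contained in $X_{-i}$. By monotonicity and submodularity,
\[
d(a,b)\ge\frac1K\sum_i\Ex[G(I_i'\mid X_{-i})].
\]
A cell $c$ contributes to $I_i\setminus I_i'$ only if $i\in T(c)$, and then with probability at most $M/K$. So replacing $I_i'$ by $I_i$ increases the right side by at most $M^2P/K^2$. This proves \eqref{eq:lower}.

Combining \eqref{eq:upper} and \eqref{eq:lower} gives
\[
\Phi(a+1,b+1)-\Phi(a,b+1)\le d(a,b)-d(a,b+1)+2M^2P/K^2 .
\]
For each $a<K-m$, average this over $b=K-m,\dots,K-1$. The right side telescopes, and by \eqref{eq:inc} its average is at most $MP/(Km)+2M^2P/K^2$. Now sum over $a=0,\dots,K-m-1$. The left side telescopes, so some $b$ in this range satisfies
\[
\Phi(K-m,b+1)\le\Phi(0,b+1)+MP/m+2M^2P/K .
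\]
By monotonicity, $\Phi(0,b+1)\le\Phi(0,K)$ and $\Phi(K-m,K-m)\le\Phi(K-m,b+1)$. The cells whose support meets the last $m$ groups have expected price at most $mMP/K=MP/m$. Hence $\Phi(K,K)\le\Phi(K-m,K-m)+MP/m$. The total error is $2MP/m+2M^2P/K\le4M^2P/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Lemmas~\ref{lem:rule} and~\ref{lem:smooth} give a coarse rule of expected cost at most $Q+16\delta L$. This rule does not depend on the set $Z$ drawn by the algorithm. We have $G_i\le F_i$ for $i\in[k]$, and $G_0(X)\le F_0(X\cup Y)+F_0(Z)$. So for each $Z$, Lemma~\ref{lem:share} gives
\[
\Ex_{\pi,\zeta}[G(X(\zeta\circ\pi))]\le Q+16\delta L+F_0(Z)+4M^2P/m .
\]
By Lemma~\ref{lem:sample}, inequality \eqref{eq:price} and the choice of $m$, each of the last two terms has expectation at most $\delta L$.

Fix $\zeta$ and use the seeds $\zeta\circ\pi$. If $\pi$ is not injective on $T(c)$, then two names on $T(c)$ coincide and $c$ gets label $0$. Otherwise the decision of the coarse rule is determined by the type of $c$. So $X(\zeta\circ\pi)$ is the labeling given by some table. The algorithm tries every table, and hence its partition costs at most $G(X(\zeta\circ\pi))$ for every $\zeta$. Taking expectations completes the proof.
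\end{proof}

\section{Hypergraph Multiway Partition}\label{sec:hyper}

Suppose that all hyperedges have size at most $\Delta$. The program \BLP has the variables and constraints of \Rel. In addition, for each hyperedge $e$ it has a distribution $\mu_e$ over the assignments $e\to[k]$, whose marginal at each $v\in e$ is $x(v,\cdot)$. An assignment costs $0$ if it is constant. Otherwise its cost is the number of labels it uses. Let $\cost(\mu_e)$ be the expected cost. The objective is $\sum_ew(e)\cost(\mu_e)$, where $w(e)$ is the weight of $e$. For fixed $\Delta$ the program has polynomial size.

Let $(x,\mu)$ be a rational optimal solution and let $L$ be its value. By convexity, $L\ge\sum_i\hat f(\bx_i)$, and so $\gamma_\Delta\le2$. As before we may assume that $L>0$. We use this $L$ in Section~\ref{sec:analysis}, and we take $D$ to be a multiple of the denominators of $\mu$ as well.

The master instance is now a hypergraph with hyperedges of size at most $\Delta$. To apply Theorem~\ref{thm:transfer}, we need to bound its \BLP value. We do this for at least one value of $M$ from a fixed list.

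\begin{lemma}\label{lem:blp}
Let $M_0\ge20$ be an integer. For some $M=2^jM_0$ with $0\le j<48\Delta^2M_0$, the master instance has \BLP value at most $(1+7/M_0)L$.
\end{lemma}
\begin{proof}
We extend the identity solution by distributions on the hyperedges. On an edge of the auxiliary graph we use a maximal coupling of the two marginals. Its cost is their $\ell_1$-distance, so these edges cost at most $\delta L\le L/M_0$ by Lemma~\ref{lem:master}.

Fix a hyperedge $e$. Let $a_i$ be the probability under $\mu_e$ that all of $e$ gets label $i$. Let $b_i$ be the probability that the assignment is non-constant and uses $i$. Then $\cost(\mu_e)=\sum_ib_i$, and $x(v,i)\in[a_i,a_i+b_i]\subseteq[0,1]$ for all $v\in e$.

Fix $M$ and seeds with distinct names, and identify the name $\rho_i$ with $i$. With $q_i$ as in Lemma~\ref{lem:master}, we need a distribution over assignments $e\to\{0,\dots,k\}$ in which $v$ gets label $i\ge1$ with probability $q_i(x(v,i))$. If $\psi$ maps several vertices of $e$ to one point, we then keep only one of them, which does not raise the cost.

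If $a_i\ge\tau_i+W$ for some $i$, then $\psi(e)$ is a single point and costs nothing. Assume otherwise. Call $i$ \emph{active} if $a_i+b_i>\tau_i$. For inactive $i$, the required marginal is $0$ on all of $e$. For active $i$, let $d_i$ be the length of the part of $[a_i,a_i+b_i]$ outside $[\tau_i,\tau_i+W]$. Set $d_i=0$ in all other cases, and let $d=\sum_id_i$.

We build a non-negative measure on assignments. Take the non-constant assignments of $\mu_e$ that use an active label. Replace their inactive labels by $0$, and divide their masses by $W$. For each active $i$, add mass $q_i(a_i)$ on the constant assignment $i$. This measure costs at most $\cost(\mu_e)/W$. It gives $v$ the active label $i$ with mass $q_i(a_i)+(x(v,i)-a_i)/W$, which is within $d_i/W$ of $q_i(x(v,i))$.

The total mass is at most $1+d/W$. To see this, consider three cases.
\begin{itemize}
\item If no label is active, the mass is $0$.
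\item If only $i$ is active, the mass is $q_i(a_i)+b_i/W\le1+d_i/W$.
\item If at least two labels are active, use $Wq_i(a_i)\le a_i-\tau_i+d_i$ and $\tau_i\ge2\delta$. The mass is at most $(1-4\delta+d)/W=1+d/W$.
\end{itemize}
If the mass is below $1$, put the remainder on the constant assignment $0$. If it is above $1$, scale the measure down. Each marginal is now within total variation distance $2d/W\le3d$ of its target. Correct the marginals by relabeling each vertex with probability at most $3d$. An assignment costs at most $\Delta$, so the final distribution costs at most
\[
\cost(\mu_e)/W+3\Delta^2d .
\]

It remains to bound $d$. We always have $d_i\le\min\{b_i,4\delta\}$. Moreover, $d_i>0$ only if $\tau_i$ or $\tau_i+W$ lies in the open interval $(a_i,a_i+b_i)$, which has probability at most $2b_i/\delta$. For $b_i>0$ it follows that
\[
\Ex[d_i]\le4b_i\min\{b_i/\delta,\ \delta/b_i\}.
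\]
As $\delta$ runs over a geometric sequence with ratio $1/2$, these minima sum to at most $4$. So the values of $3\Delta^2\Ex[d]$ for the listed $M$ sum to at most $48\Delta^2\cost(\mu_e)$. Multiply by $w(e)$ and sum over $e$. For one of the $48\Delta^2M_0$ listed values of $M$, the total of these error terms is at most $L/M_0$. For this $M$ the \BLP value is at most $L/W+2L/M_0\le(1+7/M_0)L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Solve \BLP. Run \TR on $x$ for each $M$ listed in Lemma~\ref{lem:blp}, and return the cheapest partition. For the value of $M$ given by the lemma, the master instance has a partition of cost $Q\le\gamma_\Delta(1+7/M_0)L\le3L$. By Theorem~\ref{thm:transfer}, the expected cost is at most $(\gamma_\Delta+32/M_0)L$. Since $L\le\opt$, it suffices to take $M_0\ge32/\eps$.
\end{proof}

\end{document}
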